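# Limit Region of Distributive Power Control over Markov Fading Channels – Sharp Overshoot Bounds and Order-Optimal Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a finite-state Markov channel (FSMC), distributive power control in a multicarrier interference network settles in a limit region. This region has been described as the convex hull of the Nash equilibria of the channel states. In this paper, we shall determine the *overshoot*, namely how far the iterates keep straying from that hull, in units of its diameter. Let $\beta<1$ bound the normalized interference at every receiver, and let $\kappa=1/(1-\beta)$. We consider scaled gradient projection with exact power budgets, where all links compute their scaling matrices by one continuous, memoryless local rule. As $\beta\to1$, the least achievable worst-case overshoot over networks of all sizes is $\Theta(\sqrt\kappa)$ when the channel coefficients fade independently. It is $\Theta(\kappa/\ln\kappa)$ when only different receivers fade independently, and $\Theta(\kappa)$ under arbitrary correlation. Water-filling with a half step attains all three orders. In contrast, the Hessian scaling, which minimizes the contraction modulus, can overshoot by $\kappa/6-1$ with three links and one fading coefficient.

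## I. Introduction

Power control over $K$ interfering multicarrier links is commonly modeled as a non-cooperative game. For static channels with weak interference, iterative water-filling reaches the Nash equilibrium (NE) [1], [2]. Cheng and Lau [3] studied a distributed scaled gradient projection algorithm (DSGPA) for this game when the channel, and hence the NE, jumps according to an FSMC. Let $\delta$ be the largest distance between two NEs. They bounded the probability that the iterate is farther than $\delta$ from all NEs, and they described the limit region as the convex hull of the NEs. They also selected the Hessian scaling, because it minimizes the contraction modulus $\beta$.

However, their almost-sure error bound is $\delta\beta/(1-\beta)$, which is far larger than the hull when $\beta$ is near one. This gap raises the following questions.

- How far from the convex hull can fading push the iterates?
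- Which scaling matrices make the limit region smallest?
- Does the answer depend on the independence of the fading processes?

Several lines of work are related. Switched systems with multiple equilibria are known to have bounded trapping regions under dwell-time or stability conditions [4], [5], [6]. For a drifting strongly convex objective, the tracking error of constant-step gradient descent is linear in the condition number, and this is tight [7]. The minimizers there are not confined to a set of diameter $\delta$. The closest square-root law that we know is static and Euclidean: the minimizer of a sum of smooth, strongly convex functions lies in a ball larger than that of the individual minimizers by about the square root of the condition number [8]. Our game has no potential in general, and its error is measured at the worst link. Passing through a Euclidean norm would introduce factors that depend on the network.

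In this paper, we shall answer the three questions for continuous, memoryless scaling rules shared by all links. With $\kappa=1/(1-\beta)$, the optimal worst-case overshoot has order $\sqrt\kappa$, $\kappa/\ln\kappa$ or $\kappa$, depending on the correlation of the fading. The upper bounds hold for the nonlinear game, for every channel trajectory and for any number of links and subcarriers. The lower bounds hold almost surely, however slow the fading is.

Two ingredients are borrowed. One is the binomial estimate behind the convergence rate of averaged nonexpansive iterations [9], [10]. The other is the optimality of stationary policies in discounted dynamic programming [11].

Section II gives the model. Section III treats independent coefficients, and Section IV treats correlated fading. Section V discusses the scope of the results, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, and $\|\mathbf x\|=\max_k|\mathbf x_k|$ is the block-maximum norm, in which all distances are measured. For a $K\times K$ matrix, $\|\cdot\|$ is the largest absolute row sum. $\mathbf 1$ is the all-one vector, and $[\cdot]^+$ is the componentwise positive part.

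## II. System Model

### A. Multicarrier Interference Game

There are $K$ links and $N_F$ subcarriers. The power gain from transmitter $j$ to receiver $k$ on subcarrier $s$ is $g_{kj}^{(s)}\ge0$, with $g_{kk}^{(s)}>0$. The received power and the normalized interference are
$$\rho_k^{(s)}=\sigma^2+\sum_j g_{kj}^{(s)}p_j^{(s)},\qquad I_k^{(s)}=\rho_k^{(s)}/g_{kk}^{(s)}-p_k^{(s)}.$$
Link $k$ maximizes $C_k=\sum_s\ln(1+p_k^{(s)}/I_k^{(s)})$ over the simplex $\{\mathbf p_k\succeq0:\mathbf 1^T\mathbf p_k=P_k\}$. Its best response is the water-filling vector $\mathbf W_k(\mathbf p)=[w_k\mathbf 1-\mathbf I_k]^+$, where the level $w_k$ meets the budget.

This vector is the Euclidean projection of $-\mathbf I_k$ onto the simplex [2]. Therefore
$$|\mathbf W_k(\mathbf p)-\mathbf W_k(\mathbf p')|\le\sum_jL_{kj}|\mathbf p_j-\mathbf p'_j|,\tag{1}$$
where $L_{kj}=\max_s g_{kj}^{(s)}/g_{kk}^{(s)}$ for $j\ne k$, and $L_{kk}=0$.

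### B. Finite-State Markov Channel

The gains at slot $n$ are determined by the state $q(n)$ of an ergodic Markov chain on a finite set $\mathcal Q$. Throughout, we impose the condition of [3, Corollary 1].

**Assumption 1 (Weak Interference).** There is $\beta\in(0,1)$ with $\sum_jL_{kj}(q)\le\beta$ for all $k$ and $q$. We write $\kappa=1/(1-\beta)$.

By (1), the water-filling map $\mathbf W^q$ of state $q$ is a $\beta$-contraction. Its fixed point $\bar{\mathbf p}^{(q)}$ is the unique NE. Let $\mathcal C$ be the convex hull of these NEs, and assume that its diameter $\delta$ is positive.

**Definition 1 (Fading Classes).**

- *Class A:* each gain $g_{kj}^{(s)}$ follows its own independent chain, and $\mathcal Q$ is the product of their state spaces. This is the model of [3].
- *Class B:* the gains into receiver $k$ are determined by a chain $q_k(n)$. These $K$ chains are independent, and $\mathcal Q$ is the product of their state spaces.
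- *Class C:* the FSMC is arbitrary.

Each class contains the preceding one.

### C. Scaled Gradient Projection and Overshoot

The DSGPA updates the powers by
$$\mathbf p_k(n+1)=\Big[\mathbf p_k(n)+\mathbf D_k^{-1}(n)\big(\nabla_kC_k(n)-\lambda_k(n)\mathbf 1\big)\Big]^+,\tag{2}$$
where $\nabla_kC_k$ has entries $g_{kk}^{(s)}/\rho_k^{(s)}$. Unless stated otherwise, the multipliers $\lambda_k(n)$ make the budgets hold with equality at every slot. In [3], they follow a separate recursion, and our lower bound for the Hessian scaling covers that version too.

**Definition 2 (Local Scaling Rule).** A local scaling rule sets $\mathbf D_k(n)$ to a symmetric positive definite function of the current observation $(g_{kk}^{(s)},p_k^{(s)},\rho_k^{(s)})_s$. The function is the same for all links and slots, and it is continuous wherever $\mathbf p_k\succ0$. It may be tuned to $\beta$.

The *Hessian rule* of [3] is $\mathbf D_k=\mathrm{diag}\big((g_{kk}^{(s)}/\rho_k^{(s)})^2\big)$. A second example is *smoothed water-filling* [2] with step $\alpha\in(0,1]$:
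$$\mathbf p(n+1)=(1-\alpha)\mathbf p(n)+\alpha\mathbf W^{q(n)}(\mathbf p(n)).\tag{3}$$
To obtain (3) from (2), take $\lambda_k=1/w_k$ and let $\mathbf D_k^{-1}$ be diagonal with entries $\alpha w_k(p+I)\theta$. Here $p=p_k^{(s)}$, $I=I_k^{(s)}$, and $\theta=p/(p+[I-w_k]^+)$, with $\theta=1$ if $p=0$.

**Definition 3 (Overshoot).** The overshoot of a trajectory is
$$\Gamma=\limsup_{n\to\infty}\ \mathrm{dist}(\mathbf p(n),\mathcal C)/\delta .$$

Thus the limit region lies in the convex hull exactly when $\Gamma=0$.

## III. Limit Region under Independent Coefficients

### A. Overshoot of Smoothed Water-Filling

**Theorem 1 (Square-Root Bound).** In Class A, let $\alpha\in(0,1)$. For every state sequence, every feasible initial point and every $q\in\mathcal Q$, iteration (3) satisfies
$$\limsup_{n\to\infty}\|\mathbf p(n)-\bar{\mathbf p}^{(q)}\|\le6\delta\sqrt{\frac{\kappa}{1-\alpha}} .$$
In particular, $\Gamma\le9\sqrt\kappa$ for $\alpha=1/2$.

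*Proof:* See Appendix A.

**Remark 1.** For $\alpha=1/2$, the steady-state expected absolute error is therefore at most $9\delta\sqrt\kappa$, and the mean-square error is at most $81\kappa\delta^2$, at every fading rate. When the average sojourn time is bounded, the corresponding bounds of [3] have orders $\kappa\delta$ and $\kappa^2\delta^2$. The price is that the contraction modulus rises from $\beta$ to $(1+\beta)/2$.

### B. Converse for All Local Scaling Rules

Our lower bounds use *test networks* with $N_F=2$, $P_k=2$, $\sigma^2=1$ and unit direct gains. In each state, link $k$ *hears* exactly one other link $j(k)$ and has an *offset* $b_k\in[-1,1]$. Its only nonzero cross gains are
$$g_{k,j(k)}^{(1)}=\beta-2\epsilon-2\epsilon b_k,\qquad g_{k,j(k)}^{(2)}=\beta-2\epsilon,$$
where $0<\epsilon<\beta/4$. Assumption 1 then holds. All transition probabilities are positive and otherwise arbitrary, subject to the independence that the class requires.

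Given a local scaling rule, let $\mathbf D_0$ be its value at unit direct gains, $\mathbf p_k=\mathbf 1$ and $\boldsymbol\rho_k=(2+\beta)\mathbf 1$. With $\mathbf d=(1,-1)^T$, define its *effective step* as
$$\alpha=\frac{2}{(2+\beta)^2\,\mathbf d^T\mathbf D_0\mathbf d}>0 .$$
This equals $1$ for the Hessian rule, and it equals the step $\alpha$ for (3). We associate with the test network the scalar recursions
$$x_k(n+1)=(1-\alpha)x_k(n)+\alpha\big(b_k-\beta x_{j(k)}(n)\big),\tag{4}$$
where $b_k$ and $j(k)$ are those of state $q(n)$.

**Lemma 1 (Reduction to a Linear System).** Suppose that the fixed points of (4) in the different states have norm at most $1$ and are not all equal. Suppose also that, from every $\mathbf x(0)$, some state sequence gives $\sup_n\|\mathbf x(n)\|\ge R_0$. Then, for small $\epsilon$, the DSGPA has $\Gamma\ge R_0/2-1$ almost surely, from every initial point. For the Hessian rule, this holds for arbitrary causally chosen multipliers.

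*Proof:* See Appendix B.

**Theorem 2 (Resonance in an Odd Ring).** For every local scaling rule, there is a Class A network with two subcarriers and a single fading coefficient on which, almost surely,
$$\Gamma\ge\begin{cases}\dfrac1{60}\min\Big\{\kappa,\sqrt{\dfrac{\kappa}{1-\alpha}}\Big\}-1,&\alpha<1,\\[2mm] \kappa/6-1,&\alpha\ge1,\end{cases}$$
where $\alpha$ is the effective step. For $\alpha\ge1$, three links suffice. This case includes the Hessian rule with any causal multiplier update.

*Proof:* See Appendix C.

**Remark 2.** For $\beta$ near one, no local scaling rule confines the iterates to the convex hull on all networks. The Hessian rule misses the best order by a factor of at least $\sqrt\kappa$.

## IV. Limit Region under Correlated Fading

If the gains into a receiver are correlated, one interferer can grow stronger as another fades. Fading can then reroute the interference without violating Assumption 1. We shall see that this removes almost all the benefit of smoothing.

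**Theorem 3 (Upper Bounds).** For every state sequence and every feasible initial point, iteration (3) satisfies:

1. $\Gamma\le128\,\kappa/\ln\kappa$ in Class B, if $0<\alpha\le1/2$;
2. $\Gamma\le\beta\kappa$ in Class C, if $0<\alpha\le1$.

*Proof:* See Appendix D.

Part 2 is the usual contraction estimate, as in [3]. Both orders are unimprovable.

**Theorem 4 (Lower Bounds).** Let $\kappa\ge100$. For every local scaling rule, there are networks with two subcarriers such that, almost surely:

1. $\Gamma\ge\kappa/(40\ln\kappa)-1$, in Class B with at most four links;
2. $\Gamma\ge\kappa/6-1$, in Class C with three links.

*Proof:* See Appendix E.

**Remark 3.** In Class B, two pairs of links can pass an error back and forth and enlarge it in every round. The error must change sign in each round, for otherwise some frozen state would also amplify it and $\delta$ would be large. A smoothed link needs about $\ln\kappa$ time constants to forget the old sign. This is the origin of the logarithm.

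Theorems 1–4 combine into the main result.

**Corollary 1 (Optimal Order of the Limit Region).** Let $\Gamma^*$ be the infimum, over local scaling rules, of the supremum of $\operatorname{ess\,sup}\Gamma$ over all networks of a class that satisfy Assumption 1. As $\beta\to1$:

| Fading class | $\Gamma^*$ |
|---|---|
| A: independent coefficients | $\Theta(\sqrt\kappa)$ |
| B: independent receivers | $\Theta(\kappa/\ln\kappa)$ |
| C: arbitrary correlation | $\Theta(\kappa)$ |

Iteration (3) with $\alpha=1/2$ attains each order without knowing $\beta$, $K$ or the class.

## V. Discussions

The overshoot describes the region that contains the trajectory from some time onward. Under slow fading, the excursions in Theorems 2 and 4 recur but can be very rare. They refute the convex hull description, but they do not conflict with the probability bound in [3, Theorem 1].

The constants have not been optimized. For $\alpha=1/2$, Theorem 1 improves on $\beta\kappa$ once $\kappa\ge75$. The improvement in Theorem 3 is of asymptotic interest only.

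The converses do not cover rules that differ across links, vary with time or use memory. For fixed $\alpha<1$, the ring in Theorem 2 has of order $\sqrt\kappa$ links, and the optimal Class A overshoot for fixed $K$ remains open.

## VI. Conclusions

We have determined the order of the worst-case distance between the limit region of the DSGPA and the convex hull of the NEs, optimized over local scaling rules. Under independent coefficient fading, a half step achieves order $\sqrt\kappa$, whereas the Hessian scaling incurs order at least $\kappa$. Correlation within a receiver leaves only a logarithmic gain, and arbitrary correlation leaves none.

## Appendix A: Proof of Theorem 1

Let $\mathbf L$ have entries $\max_qL_{kj}(q)$. In Class A, one state makes all direct gains minimal and all cross gains maximal. This state attains every entry of $\mathbf L$, so $\|\mathbf L\|\le\beta$.

Place the origin at the NE named in the theorem. Let $\mathbf x(n)$ be the iterate and $\mathbf t(n)$ its water-filling image. Every NE $\mathbf c$ now has $\|\mathbf c\|\le\delta$. For $r>0$, put $\psi(\mathbf v)=\sqrt{|\mathbf v|^2+r^2}-r$.

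*Step 1: one link.* Fix $k$ and $n$, and let $\mathbf c$ be the NE of $q(n)$. In $\mathbb R^{N_F+1}$, set
$$X=(\mathbf x_k,r),\quad C=(\mathbf c_k,0),\quad Y=X-C,\quad Z=(\mathbf t_k,r)-C .$$
The next iterate corresponds to $X'=(1-\alpha)X+\alpha(Z+C)$. Let $u,v,y$ be the unit vectors along $X,X',Y$, and put $a=|v-u|$, $a'=|y-u|$. Expanding $|X'|=v^TX'$ and $|Y|=y^TY$ gives
$$|X'|\le(1-\alpha)|X|(1-a^2/2)+\alpha|Z|+\alpha v^TC,\qquad |Y|=|X|(1-a'^2/2)-y^TC .$$
Since $|X|\ge r$ and $(v-y)^TC\le\delta(a+a')$,
$$|X'|-|X|-\alpha(|Z|-|Y|)\le\alpha\delta(a+a')-\frac r2\big((1-\alpha)a^2+\alpha a'^2\big)\le\alpha\eta,\tag{5}$$
where $\eta=\delta^2/(2(1-\alpha)r)$.

*Step 2: the network.* The function $\psi$ is convex and increasing in $|\mathbf v|$, and it vanishes at zero. Hence (1) gives
$$\psi(\mathbf t_k-\mathbf c_k)\le\sum_j[\mathbf L]_{kj}\,\psi(\mathbf x_j-\mathbf c_j).$$
Let $\Psi_k(n)=\psi(\mathbf x_k(n))$. As $\psi$ is 1-Lipschitz, $\psi(\mathbf x_k-\mathbf c_k)=\Psi_k(n)-z_k(n)$ with $|z_k(n)|\le\delta$. With $\mathbf B=(1-\alpha)\mathbf I+\alpha\mathbf L$, inequality (5) yields
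$$\boldsymbol\Psi(n+1)\preceq\mathbf B\boldsymbol\Psi(n)+(\mathbf I-\mathbf B)\mathbf z(n)+\alpha\eta\mathbf 1 .$$
The matrix $\mathbf B$ is nonnegative and $\|\mathbf B\|\le1-\alpha/\kappa$. Therefore
$$\limsup_n\|\boldsymbol\Psi(n)\|\le\delta\sum_{i\ge0}\|\mathbf B^i-\mathbf B^{i+1}\|+\kappa\eta.\tag{6}$$

*Step 3: the series.* Write $\mathbf B^i=\sum_m\pi_i(m)\mathbf L^m$, where $\pi_i$ is the binomial distribution with parameters $(i,\alpha)$. The series in (6) is at most
$$\sum_{m\ge0}\beta^m\sum_{i\ge0}|\pi_i(m)-\pi_{i+1}(m)| .$$
The inner sum is $1$ for $m=0$. For $m\ge1$, the sequence $i\mapsto\pi_i(m)$ rises from zero to its maximum at $i=\lfloor m/\alpha\rfloor\ge m/(2\alpha)$ and then falls to zero. Fourier inversion gives
$$\pi_i(m)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2i\alpha(1-\alpha)t^2/\pi^2}dt\le\sqrt{\frac{\pi}{8i\alpha(1-\alpha)}} .$$
So the inner sum is at most $\sqrt{\pi/(m(1-\alpha))}$. Moreover,
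$$\sum_{m\ge1}\beta^mm^{-1/2}\le\int_0^\infty e^{-t/\kappa}t^{-1/2}dt=\sqrt{\pi\kappa}.$$

With $M=\sqrt{\kappa/(1-\alpha)}\ge1$, the series is thus at most $1+\pi M$. Take $r=\delta M/\sqrt2$ and use $|\mathbf x_k|\le\Psi_k+r$. Then
$$\limsup_n\|\mathbf x(n)\|\le\delta\big(1+(\pi+\sqrt2)M\big)\le6\delta M.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 1

We may assume $R_0>2$. Write $\mathbf p_k=\mathbf 1+\epsilon x_k\mathbf d$, and consider the cube $\|\mathbf x\|\le R$, where $R=R_0-1/2$. Uniformly on this cube, $\rho_k^{(s)}=2+\beta+O(\epsilon)$ and
$$\rho_k^{(2)}-\rho_k^{(1)}=2\epsilon\big(b_k-\beta x_{j(k)}-x_k\big)+O(\epsilon^2).\tag{7}$$

Suppose that two consecutive iterates lie in the cube. For small $\epsilon$ they are positive, so the projection in (2) is inactive. Multiplying the increment by $\mathbf d^T\mathbf D_k$ eliminates the multiplier:
$$\epsilon\big(x_k(n+1)-x_k(n)\big)\,\mathbf d^T\mathbf D_k\mathbf d=1/\rho_k^{(1)}-1/\rho_k^{(2)}.\tag{8}$$
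By (7) and continuity of the rule, (4) holds up to an error that tends uniformly to zero with $\epsilon$.

From each point of the cube, some finite state sequence drives the exact recursion (4) out of the cube. This persists for nearby initial points and small errors. By compactness, one length bound $m$ and one error tolerance serve the whole cube.

Hence, for small $\epsilon$, an iterate in the cube leaves it within $m$ slots with conditional probability bounded away from zero. Almost surely, therefore, $\|\mathbf p(n)-\mathbf 1\|>\sqrt2\epsilon R$ infinitely often.

On the cube, water-filling returns $b_k-\beta x_{j(k)}+O(\epsilon)$. By contraction, each NE is within $O(\epsilon)$ of the corresponding fixed point of (4), in the $x$-coordinates. So $\mathcal C$ lies within $\sqrt2\epsilon(1+O(\epsilon))$ of $\mathbf 1$, and $0<\delta\le2\sqrt2\epsilon(1+O(\epsilon))$. This gives
$$\Gamma\ge(R-1)/2-O(\epsilon)\ge R_0/2-1 .$$

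For the Hessian rule with arbitrary multipliers, write $\mathbf p_k=\mathbf 1+\epsilon(x_k\mathbf d+y_k\mathbf 1)$ and use the cube $\|\mathbf x\|,\|\mathbf y\|\le R$. Equation (7) is unchanged. The additional term in (8) is $O(\epsilon^2)$, because $\mathbf d^T\mathbf D_k\mathbf 1=O(\epsilon)$. The same argument applies. $\blacksquare$

## Appendix C: Proof of Theorem 2

Let $K\ge3$ be odd. Link $k$ hears link $k-1$, cyclically. The offset $b_1=b(n)$ is $\pm1$, and all other offsets vanish. Only $g_{1K}^{(1)}$ fades, so the network is in Class A. The fixed points of (4) are $x_k=\pm(-\beta)^{k-1}/(1+\beta^K)$, as Lemma 1 requires.

*Case $\alpha\ge1$.* Take $K=3$ and $S=x_1+x_2+x_3$. Choose a sign $\varsigma$ with $\varsigma S(0)\ge0$, and let $b(n)=\varsigma(-1)^{n+1}$. Then $V(n)=\varsigma(-1)^nS(n)$ stays nonnegative and satisfies
$$V(n+1)=(\alpha+\alpha\beta-1)V(n)+\alpha\ge\beta V(n)+1 .$$
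Thus $\sup_nV(n)\ge\kappa$, and Lemma 1 applies with $R_0=\kappa/3$.

*Case $\alpha<1$.* Put $\vartheta=\pi/K$. By continuity, there are $\tau\ge1$ and a real $\omega$ with $e^{\mathrm i\omega}=1-\alpha+\alpha\tau e^{\mathrm i\vartheta}$. Taking squared moduli,
$$1=\big(1+\alpha(\tau-1)\big)^2-2\alpha(1-\alpha)\tau(1-\cos\vartheta).$$
Hence $a=1/\tau$ satisfies
$$1-a\le(1-\alpha)(1-\cos\vartheta)\le\min\{1/2,\ 5(1-\alpha)/K^2\}.$$

Let $b(n)$ be the sign of $\cos\omega n$, with either choice at a zero. The solution of (4) is bounded. Let $X_k$ and $B$ be the averages of $x_k(n)e^{-\mathrm i\omega n}$ and $b(n)e^{-\mathrm i\omega n}$ over $0\le n<m$. Then $\mathrm{Re}\,B\ge1/2-o(1)$ as $m\to\infty$, because $|\cos|\ge\cos^2$. Averaging (4) gives
$$\tau e^{\mathrm i\vartheta}X_k=B\,1_{\{k=1\}}-\beta X_{k-1}+o(1).$$

Going once around the ring and using $(-e^{-\mathrm i\vartheta})^K=1$, we obtain $(1-(\beta a)^K)X_1=ae^{-\mathrm i\vartheta}B+o(1)$. Therefore
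$$\sup_n|x_1(n)|\ge\frac{1}{4\big(K/\kappa+5(1-\alpha)/K\big)} .$$

Let $K$ be the least odd integer not below $\max\{3,\sqrt{5\kappa(1-\alpha)}\}$. With $M=\sqrt{\kappa/(1-\alpha)}$, the bracket is at most $3/\kappa+2\sqrt5/M$. Lemma 1 applies with $R_0=\min\{\kappa,M\}/30$. $\blacksquare$

## Appendix D: Proof of Theorem 3

For part 2, let $d(n)=\mathrm{dist}(\mathbf p(n),\mathcal C)$. Convexity of the distance and (1) give
$$d(n+1)\le(1-\alpha)d(n)+\alpha\beta(d(n)+\delta),$$
so $\Gamma\le\beta\kappa$.

For part 1, place the origin at an NE, and define $\mathbf x(n)$ and $\mathbf t(n)$ as in Appendix A. Let $R=3\delta+\limsup_n\|\mathbf x(n)\|$, so that $\Gamma\le R/\delta$. We shall prove that, for every integer $m\ge1$ and $\gamma=(1-\alpha)^m$,
$$\frac R\delta\le\max\Big\{16,\ \frac{32\kappa}{\alpha m},\ 12\Big(\frac{\kappa^2}{\gamma}\Big)^{1/3}\Big\}.\tag{9}$$

Note that $\|\mathbf t(n)\|\le\|\mathbf x(n)\|+2\delta$. After shifting time, we may thus assume that $\|\mathbf x(n)\|,\|\mathbf t(n)\|\le R$ for $0\le n\le m$, and that $\|\mathbf x(m)\|\ge R-4\delta$. Put $\mathbf u_k=\mathbf x_k(0)/R$ and
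$$f_k^\pm(\mathbf v)=\max_{|\mathbf e|=1}\big(\mathbf e^T\mathbf v\pm\delta|\mathbf e-\mathbf u_k|\big).$$
These functions are convex, and $|\mathbf v|-2\delta\le f_k^-(\mathbf v)\le|\mathbf v|$. Whenever $|\mathbf c_k|\le\delta$,
$$f_k^-(\mathbf v)\le|\mathbf v-\mathbf c_k|+\mathbf u_k^T\mathbf c_k\le f_k^+(\mathbf v).\tag{10}$$

*Step 1: one potential for the whole window.* For $\mathbf v\in\mathbb R^K$ and $0\le n<m$, define
$$\Phi_{k,n}(\mathbf v)=f_k^-(\mathbf t_k(n))-\sum_jL_{kj}(q(n))\big(f_j^+(\mathbf x_j(n))-v_j\big).$$
The map with components $\max\{-\delta,\max_n\Phi_{k,n}(\mathbf v)\}$ is a $\beta$-contraction. Let $\mathbf V$ be its fixed point. We claim that $|V_k|\le\delta$ for all $k$.

Choose $n_k$ to maximize $\Phi_{k,n}(\mathbf V)$. In Class B, the combination $(q_1(n_1),\dots,q_K(n_K))$ is itself a channel state. Let $\mathbf c$ be its NE, and put $v_k=\mathbf u_k^T\mathbf c_k\in[-\delta,\delta]$. Receiver $k$ has the same gains in this state as at slot $n_k$, so (1) gives
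$$|\mathbf t_k(n_k)-\mathbf c_k|\le\sum_jL_{kj}(q(n_k))\,|\mathbf x_j(n_k)-\mathbf c_j| .$$

By (10), $v_k\ge\Phi_{k,n_k}(\mathbf v)$. Hence, for each $k$, either $V_k=-\delta\le v_k$ or
$$V_k-v_k\le\sum_jL_{kj}(q(n_k))(V_j-v_j).$$
Since $\beta<1$, this forces $\mathbf V\preceq\mathbf v$ and proves the claim. By the definition of $\mathbf V$, for all $k$ and $0\le n<m$,
$$f_k^-(\mathbf t_k(n))-V_k\le\sum_jL_{kj}(q(n))\big(f_j^+(\mathbf x_j(n))-V_j\big).\tag{11}$$

*Step 2: large errors keep their direction.* Let $\mathbf e$ attain $f_j^+(\mathbf x_j(n))$, and put $\vartheta=|\mathbf e-\mathbf u_j|\le2$. The vector $\mathbf x_j(n)$ is a convex combination of $R\mathbf u_j$, with weight at least $\gamma$, and vectors of norm at most $R$. Thus
$$R-\mathbf e^T\mathbf x_j(n)\ge\gamma R(1-\mathbf e^T\mathbf u_j)\ge\gamma R\vartheta^2/2 .$$
If $f_j^+(\mathbf x_j(n))>R-9\delta$, the left side is below $11\delta$. In that case
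$$f_j^+(\mathbf x_j(n))-f_j^-(\mathbf x_j(n))\le2\delta\vartheta\le\eta,\qquad \eta=2\delta\sqrt{22\delta/(\gamma R)}.$$

Now define
$$Z(n)=\max\Big\{R-8\delta,\ \max_k\big(f_k^-(\mathbf x_k(n))-V_k\big)\Big\}.$$
Whether or not $f_j^+(\mathbf x_j(n))$ exceeds $R-9\delta$, we have $f_j^+(\mathbf x_j(n))-V_j\le Z(n)+\eta$.

*Step 3: decrease over the window.* If $R<16\delta$, then (9) holds. If $\eta>R/(4\kappa)$, then $R^3<1408\kappa^2\delta^3/\gamma$, and (9) holds again.

Otherwise $Z(n)\ge R/2$. Convexity, (11) and Step 2 give
$$f_k^-(\mathbf x_k(n+1))-V_k\le(1-\alpha)Z(n)+\alpha\beta(Z(n)+\eta)\le Z(n)-\frac{\alpha R}{4\kappa}.$$
Consequently
$$Z(m)\le\max\{R-8\delta,\ Z(0)-m\alpha R/(4\kappa)\}.$$
But $Z(0)\le R+\delta$ and $Z(m)\ge\|\mathbf x(m)\|-3\delta\ge R-7\delta$. Hence $m\alpha R/(4\kappa)\le8\delta$, which proves (9).

Finally, take $m=\lceil\ln\kappa/(4\alpha)\rceil$. For $\alpha\le1/2$, we have $1/(1-\alpha)\le\min\{2,e^{2\alpha}\}$, so $1/\gamma\le2\sqrt\kappa$. Using $\kappa\ge e\ln\kappa$ and $\kappa^{1/6}\ge(e/6)\ln\kappa$, each term in (9) is at most $128\kappa/\ln\kappa$. $\blacksquare$

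## Appendix E: Proof of Theorem 4

If the effective step satisfies $\alpha\ge1$, both parts follow from Theorem 2. Assume $\alpha<1$.

*Part 1.* Link 2 always hears link 1, and link 4 always hears link 3. Receiver 1 has two states, in which it hears link 2 or link 4. Independently, receiver 3 has three states: it hears link 4, or it hears link 1 with offset $\pm1$. All other offsets are zero.

The fixed points of (4) in these six states are
$$\mathbf 0,\qquad\pm\mathbf c\ \text{ with }\mathbf c=(0,0,1,-\beta),\qquad\pm\frac{(\beta^2,-\beta^3,1,-\beta)}{1+\beta^3}.$$
All have norm at most $1$.

A *round* consists of two phases of $m=\lceil4\ln\kappa/\alpha\rceil$ slots each.

- In phase I, link 1 hears 2, and link 3 hears 1 with offset $b$. The fixed point is $b\mathbf c$. We call links 3 and 4 the followers.
- In phase II, link 1 hears 4, and link 3 hears 4. The fixed point is $\mathbf 0$. Links 1 and 2 are the followers.

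The linear parts of the two phases have eigenvectors $\mathbf v_1=(1,-1,-1,1)$ and $\mathbf v_2=(-1,1,-1,1)$, respectively. A whole phase multiplies its eigenvector by $\mu=(1-\alpha/\kappa)^m$, and it is a $\mu$-contraction. Its linear part multiplies the norm of any vector supported on the followers by at most
$$\zeta=(1-\alpha)^m+m\alpha(1-\alpha)^{m-1}\le2(1-\alpha/2)^m\le2\kappa^{-2}.$$

Put $a=\mu/(1-\mu^2)$, so that $\mu(\mu a+1)=a$. For $\kappa\ge100$, we have $\mu\ge0.8$, $a\le\kappa$ and $1-\mu^2\le10\ln\kappa/\kappa$.

Start a round with $b=1$ at
$$a\mathbf v_2=-a\mathbf v_1+\mathbf c+(0,0,-2a-1,2a+\beta).$$
Up to an error of norm at most $\zeta(2a+1)$, phase I ends at
$$-\mu a\mathbf v_1+\mathbf c=-(\mu a+1)\mathbf v_2+(2\mu a+1)(-1,1,0,0)+(0,0,0,1/\kappa).$$
Phase II therefore ends at $-a\mathbf v_2$, with total error at most $2\zeta(2a+1)+1/\kappa\le0.1$. By symmetry, a round with $b=-1$ maps $-a\mathbf v_2$ to within $0.1$ of $a\mathbf v_2$.

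Alternate these two rounds. Each is a $\mu^2$-contraction, so from any initial point
$$\limsup_n\|\mathbf x(n)\|\ge a-\frac{0.1}{1-\mu^2}\ge\frac{0.7}{1-\mu^2}\ge\frac{\kappa}{20\ln\kappa}.$$
Lemma 1 gives part 1.

*Part 2.* There are three links and two states $\varsigma=\pm1$. Links 1 and 3 hear link 2, with offsets $-\varsigma$ and $\varsigma$. Link 2 has offset $-\beta$. It hears link 1 if $\varsigma=1$ and link 3 otherwise. The fixed points are $(-\varsigma,0,\varsigma)$.

Let $v=(x_1-x_3)/2$ and $z=(x_1+x_3)/2-x_2$. Then (4) gives
$$v(n+1)=(1-\alpha)v(n)-\alpha\varsigma(n),$$
$$z(n+1)=(1-\alpha/\kappa)z(n)+\alpha\beta\big(1+\varsigma(n)v(n)\big).$$
If the states alternate, then $\varsigma(n)v(n)\to\alpha/(2-\alpha)$. Hence $z(n)\to2\beta\kappa/(2-\alpha)\ge\beta\kappa$.

Since $\|\mathbf x\|\ge|z|/2$, Lemma 1 applies with $R_0=\beta\kappa/2\ge\kappa/3$. $\blacksquare$
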